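# Generative modelling of depth-two quantum circuits is LPN-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a learner that sees samples from a shallow quantum circuit always learn, efficiently, to produce more of them? We show that it cannot, unless learning parity with noise (LPN) is easy. This holds already for depth-two circuits on a line that are Clifford apart from one single-qubit rotation of unknown angle. A polynomial-time learner whose total variation error and failure probability are at most $n^{-\alpha}$, for any fixed $\alpha>0$, yields a polynomial-time algorithm for LPN. For general depth-two circuits, any constant error and failure probability below one yield an $n^{O(\log n)}$-time algorithm. The learner may output an arbitrary polynomial-size generator. If the learner or the generator is quantum, so is the LPN algorithm. Depth two is optimal. Behind these results is a theorem about classical learning: finding a generator for a noisy parity distribution of unknown noise rate is as hard as finding the parity. The analogous statement for evaluators has been known since 1994. Our proof turns approximate generators into a source of almost exact samples, which allows the learner to be retrained on its own output polynomially many times.

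## I. Introduction

A quantum circuit Born machine generates data by measuring the output of a circuit. The first task one would set such a model is to imitate an unknown circuit of its own kind. Hinsche et al. [1] posed this task in the probably approximately correct (PAC) framework. They proved that it is hard at super-logarithmic depth for learners restricted to statistical queries. They also showed that such a bound need not survive access to samples, because Gaussian elimination learns all Clifford circuits. Their Conjecture 2 is that circuits with general gates remain hard to learn from samples at every depth $\omega(\log n)$.

As worded, that conjecture concerns the number of samples. At polynomial depth this number is polynomial, by hypothesis selection over a net of circuits [2]. The substantive question is therefore about running time.

Here it matters what the learner must produce. An *evaluator* reports probabilities, and a reduction can read a hidden key from them. A *generator* only returns more samples, which may conceal the key as well as the training data did. Hardness of evaluation is known for very simple models [3–5], but those proofs say nothing about generation, which is the purpose of a Born machine.

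### A. Overview of this work

We study the following problem.

> **Generative modelling of shallow circuits (informal).** Given computational-basis samples from an unknown nearest-neighbour circuit on a line, output in polynomial time any efficient sampler, classical or quantum, whose distribution is close to the target in total variation distance.

We compare it with LPN, the problem of recovering $s\in\mathbb F_2^n$ from random linear equations, each of which is wrong with a fixed probability $\eta<1/2$ [6]. The best known algorithms take time $2^{O(n/\log n)}$ [7].

### B. Main results

**Result 1 (informal version of Theorem 1 and Corollary 1).** *If LPN has no polynomial-time algorithm, then generators for noisy parities of unknown noise rate cannot be learned to inverse-polynomial error and failure probability in polynomial time. The same holds for depth-two Clifford circuits with one unknown single-qubit rotation, or with one readout of unknown noise rate.*

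**Result 2 (informal version of Theorem 2).** *If LPN has no $n^{O(\log n)}$-time algorithm, then no polynomial-time learner for general depth-two circuits achieves even total variation distance $0.99$ with probability $0.01$.*

For quantum learners or generators, the assumptions are made against quantum algorithms.

Under LPN, Result 1 proves the computational form of Conjecture 2 of [1] for generators, with depth $2$ in place of $\omega(\log n)$. Depth-one circuits give products of two-bit distributions, which are easy to learn, so the threshold is exact. The result also answers the question of [1] about noise: their efficient Clifford learner has no counterpart that tolerates one noisy readout of unknown rate.

Neither result is confined to quantum circuits. Both apply to probabilistic automata of width two.

### C. Proof techniques

Suppose we could turn $M$ noisy parity samples into $3M$ independent ones with nearly the same noise rate. We could then keep $M$ samples with $x_n=0$, which removes one unknown, and repeat. After $n-1$ rounds only one bit of the secret would remain, and it could be read off.

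A generator learner appears to provide this amplification, but it does not do so directly. A generator with error $\epsilon$ can be trusted for about $1/\epsilon$ draws, while the next call to the learner needs $m\gg1/\epsilon$ draws. Decreasing $\epsilon$ only increases $m$. Since a PAC learner promises nothing on corrupted data, the second round may already fail.

We remove the corruption with two layers of learning. The first layer consists of many generators, each trained in its own random basis. To produce one output sample, we train a new generator on one draw from each of $m$ independent first-layer sources, and sample it once. We discard the result if it is a short linear combination of those draws.

The general linear group acts transitively on pairs of distinct nonzero vectors. A second-moment argument based on this shows that short linear combinations are essentially the only way for defects in the distribution of $x$ to pass through the second layer. The error becomes smaller than any prescribed inverse polynomial, without any further training samples. The noise rate drifts slightly, and this is why it must be unknown to the learner.

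### D. Structure of this work

Section II discusses related work and Section III fixes notation. Section IV states Result 1 formally, and Section V proves it. Section VI treats constant accuracy. Section VII lists open questions. The second-moment argument is in the Appendix.

## II. Relation to existing work

**Hardness of density modelling.** Kearns et al. [3] showed that an evaluator for the noisy parity distribution reveals the parity. Their argument underlies hardness results for hidden Markov models [8], finite-state quantum sources [9], Clifford circuits with one $T$ gate [4] and matchgate circuits [5]. Nietner [5] notes explicitly that his results leave efficient generator learning possible. To our knowledge, no reduction from LPN to generator learning of noisy parities was known.

**Hardness of generative modelling.** The established route embeds a pseudorandom function in the target distribution [3, 10]. For circuits on a line it gives hardness at depth $n^{\Omega(1)}$ [4], and padding lowers this to polylogarithmic depth under subexponential security. There are candidate weak pseudorandom functions computed by constant-width automata [11], but their security is a separate conjecture. We use no pseudorandom function. Hardness for general quantum samplers is related to cryptographic primitives in [12].

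**Statistical queries.** The lower bounds of [1, 13] are unconditional, but they cover only learners that see expectation values. Ours are conditional and cover all learners.

**Learning shallow circuits.** States prepared by constant-depth circuits on a lattice can be learned in polynomial time when the learner chooses the measurement bases [14]. Under LPN, our results show that this freedom is essential, even if the only goal is to imitate the outcomes in one basis.

**Sample amplification and self-reduction.** Sample amplification was introduced as a statistical problem in [15]. LPN samples can be amplified by adding them together, at the price of much higher noise [16]. Random self-reduction of the secret is standard [6]. Combining a learner with downward and random self-reducibility follows the pattern of Impagliazzo and Wigderson [17]. In their setting the learned object is a function, whose errors are removed by self-correction. Our purification lemma plays that role for samplers. Its last step is the collision argument familiar from the leftover hash lemma.

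## III. Preliminaries

### A. Generator learning

A *generator* is a classical description of a polynomial-size classical or quantum sampling circuit.

**Definition 1.** An *efficient $(\epsilon,\delta)$-GEN-learner* for a class $\mathcal C$ runs in time polynomial in the length of a sample. Given independent samples from any $P\in\mathcal C$, it outputs, with probability at least $1-\delta$, a generator within total variation distance $\epsilon$ of $P$.

A computationally efficient PAC learner in the sense of [1] gives such a learner for all inverse-polynomial $\epsilon$ and $\delta$. We clock the learner and replace malformed outputs by a fixed generator, so that it is defined on every input. Our reductions are classical if the learner and its generators are classical, and quantum otherwise.

As in [1], $\mathrm{LQC}(n,d,\mathcal G)$ denotes the output distributions of depth-$d$ brickwork circuits on a line of $n$ qubits, with two-qubit gates from $\mathcal G$ and input $|0^n\rangle$.

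### B. Noisy parities

**Definition 2.** For $s\in\mathbb F_2^n$, let $D_{s,\eta}$ be the law of $(x,\langle s,x\rangle+e)$, where $x$ is uniform and $e\sim\mathrm{Ber}(\eta)$ is independent of $x$. For an interval $I$, put
$$\mathrm{Par}(n,I)=\{D_{s,\eta}: s\in\mathbb F_2^n,\ \eta\in I\}.$$
The problem $\mathrm{LPN}_\eta$ is to recover $s$ from samples of $D_{s,\eta}$ with probability at least $2/3$.

Our algorithms succeed for every $s$, and hence also for a random one. Throughout, $I\subset(0,1/2)$ is a fixed closed interval, $\eta_0$ is a fixed rational point in its interior, and $n$ is large.

Put $V=\mathbb F_2^n\setminus\{0\}$, $N=|V|$ and $\Omega=V\times\{0,1\}$. In the analysis we write a sample $(x,y)$ in *noise coordinates* $(x,e)$, where $e=y+\langle s,x\rangle$. The algorithms never use these coordinates for the unknown secret.

Let $\nu_\eta$ be the product of the uniform law on $V$ with $\mathrm{Ber}(\eta)$. In noise coordinates it is within distance $2^{-n}$ of $D_{s,\eta}$. We may therefore exchange the two on polynomially many samples.

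### C. Symmetrization

The group $\mathrm{GL}=\mathrm{GL}_n(\mathbb F_2)$ acts on $\Omega$ through $x$. We use three elementary facts:

- It is transitive on $V$.
- It is transitive on ordered pairs of distinct elements of $V$.
- The pointwise stabilizer of a subspace is transitive on the vectors outside that subspace.

To *symmetrize* a learner, choose $A\in\mathrm{GL}$ and $r\in\mathbb F_2^n$ uniformly. Transform its training samples and its generator's outputs by
$$(x,y)\mapsto(Ax,\ y+\langle r,Ax\rangle),\qquad (x',y')\mapsto(A^{-1}x',\ y'+\langle r,x'\rangle).\tag{1}$$
The learner now faces the secret $s'=(A^{-1})^{\mathsf T}s+r$, which is uniform and independent of $A$. Both maps preserve the noise bit. Hence, in noise coordinates, the symmetrized procedure does not depend on $s$.

The procedure is also *equivariant*: applying $g\in\mathrm{GL}$ to all its inputs has the same effect, in distribution, as applying $g$ to the resulting generator. This holds because $Ag$ is again uniform.

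## IV. Hardness of generative modelling in the sample model

**Theorem 1.** *Fix $\alpha>0$. If $\mathrm{Par}(n,I)$ has an efficient $(n^{-\alpha},n^{-\alpha})$-GEN-learner, then $\mathrm{LPN}_{\eta_0}$ can be solved in polynomial time.*

To transfer this to circuits we use a chain of teleportations, a standard device for reducing depth [18].

**Lemma 1 (Noisy parities at depth two).** *For all $s$ and $\eta$ there is a depth-two brickwork circuit on $2n+2$ qubits whose output is*
$$\Big(0,\ x_1,u_1,\ \dots,\ x_n,u_n,\ y+\textstyle\sum_i u_i\Big),\tag{2}$$
*where $(x,y)\sim D_{s,\eta}$ and $u$ is independent and uniform. Apart from one single-qubit rotation, its gates are Clifford.*

*Proof.* In the first layer, leave qubit $1$ idle, rotate qubit $2$ to $\sqrt{1-\eta}\,|0\rangle+\sqrt\eta\,|1\rangle$, and prepare a Bell pair on qubits $(2i+1,2i+2)$ for each $1\le i\le n$. The state is a superposition of strings $(0,b_0,b_1,b_1,\dots,b_n,b_n)$.

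In the second layer, act on qubits $(2i,2i+1)$ by the Clifford gate
$$|b,b'\rangle\mapsto\frac1{\sqrt2}\sum_{x_i\in\mathbb F_2}(-1)^{bx_i}\,|x_i,\ b+b'+s_ix_i\rangle .$$
This is a CNOT, a Hadamard, and a further CNOT if $s_i=1$. The outcome consists of the $x_i$, the bits $u_i=b_{i-1}+b_i+s_ix_i$, and $b_n$. It determines every $b_i$, so no interference occurs, and
$$b_0=b_n+\textstyle\sum_iu_i+\langle s,x\rangle.$$
Its probability is $4^{-n}\eta$ if $b_0=1$ and $4^{-n}(1-\eta)$ otherwise. ∎

**Corollary 1.** *Fix $\alpha>0$, and suppose that $\mathrm{LPN}_\eta$ has no polynomial-time algorithm for some rational constant $\eta\in(0,1/2)$. Then none of the following classes on $n$ bits has an efficient $(n^{-\alpha},n^{-\alpha})$-GEN-learner.*

1. *Depth-two brickwork circuits that are Clifford apart from one single-qubit rotation of unknown angle. The same follows for $\mathrm{LQC}(n,d,\mathrm U(4))$ at every $d\ge2$.*
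2. *Depth-two brickwork Clifford circuits in which one output bit is flipped with an unknown probability.*
3. *Brickwork Clifford+$T$ circuits of any depth $d=\omega(\log n)$.*
4. *Nearest-neighbour matchgate circuits of depth $Cn$, for a sufficiently large constant $C$.*
5. *Layered probabilistic automata of width two.*

*Proof.* Choose $I$ with $\eta$ in its interior. A sample of $D_{s,\eta'}$ can be converted into (2) and back without knowing $s$ or $\eta'$. Conversion does not increase total variation distance, so item 1 follows from Theorem 1. For item 2, omit the rotation and flip the last output bit.

For item 3, a single-qubit gate can be approximated to error $\gamma$ by $O(\log(1/\gamma))$ Clifford+$T$ gates [19, 20]. So (2) is within $n^{-\omega(1)}$ of a member of the class. A learner using polynomially many samples therefore learns (2), with error and failure probability increased by $n^{-\omega(1)}$.

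For item 4, Lemma 7 of [5] shows, for all $s$ and $\eta'$, that the law of $(x,y,y+\sum_ix_i)$ with $(x,y)\sim D_{s,\eta'}$ is produced by a matchgate circuit of linear depth.

For item 5, the automaton emits uniform bits, stores the running parity, and finally emits that parity with noise [3]. ∎

## V. Proof of Theorem 1

We first isolate the properties of a learner that the reduction needs, since they will be used again in Section VI. We then purify and amplify samples, and finally recover the secret.

### A. Imitators

Consider a sampler that returns either an element of $\Omega$ or the rejection symbol $\bot$. Write $S$ for its sub-probability law on $\Omega$, in noise coordinates, and put $S(x)=S(x,0)+S(x,1)$. Call $x$ *heavy* if $S(x)>2/N$, and *light* otherwise.

**Definition 3.** Let $2\le m\le\mathrm{poly}(n)$, let $\theta>0$ be constant, and let $0<h=h(n)<1$. An *imitator* takes integers $L,j\ge1$ and $m$ samples, and outputs such a sampler. Both run in time $\mathrm{poly}(n,L,m^j)$. On all inputs we require:

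- **(I1)** In noise coordinates, the imitator is independent of $s$ and equivariant.
- **(I2)** The sampler never returns a vector $x$ that is a sum of at most $j$ input vectors.

When the inputs are independent with law $\nu_\eta$, for $\eta$ in a fixed neighbourhood of $\eta_0$, and $L,(m+1)^j\le2^{n/4}$, we also require:

- **(I3)** $\mathbb E\sum_xS(x)^2\le1/L$.
- **(I4)** $\mathbb E\,S(\Omega)\ge\theta$ and $\mathbb E[S(e=1)-\eta S(\Omega)]=O(n^{-2})$.
- **(I5)** $\mathbb E\,S(e=b,\ x\text{ heavy})\le h\,\mathbb E\,S(e=b)$ for $b=0,1$.

Expectations are over the inputs and the imitator's randomness. It is important that $m$ does not depend on $L$ or $j$.

**Lemma 2.** *The learner of Theorem 1 gives an imitator with $\theta=1/2$ and $h=O(n^{-2})$.*

*Proof.* Pad each $x$ with uniform bits to dimension $\max(n,\lceil n^{2/\alpha}\rceil)$, and delete the padding from the generator's outputs. This gives a learner for $\mathrm{Par}(n,I)$ with $\epsilon,\delta\le n^{-2}$. Let $m$ bound its number of samples.

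Run its symmetrization, and let $G$ be the law of the resulting generator in noise coordinates. Then $\mathbb E\|G-\nu_\eta\|_1=O(n^{-2})$. Draw $L$ *pilot* samples from $G$ and store them. The sampler draws $(x,y)$ from the generator. It rejects if $x$ is zero, is a pilot vector, or is a sum of at most $j$ input vectors. The last condition is checked by enumeration.

Properties (I1) and (I2) hold by construction. For (I3), averaging over the pilots gives
$$\mathbb E\Big[\sum_xS(x)^2\,\Big|\,G\Big]\le\sum_xG(x)^2(1-G(x))^L\le\frac1L.\tag{3}$$
At most $2\cdot2^{n/4}$ vectors are rejected, so $\mathbb E\|S-\nu_\eta\|_1=O(n^{-2})$. This gives (I4). A heavy $x$ satisfies $S(x)\le2(S(x)-1/N)$, so the expected heavy mass is $O(n^{-2})$. Since $\mathbb E\,S(e=b)$ is bounded below by a constant, (I5) follows. ∎

### B. Purification

The next lemma is the main technical step. Its sources may each be far from uniform. Nevertheless, for typical *fixed* sources, the output vector is almost uniform and almost independent of its noise bit.

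**Lemma 3 (Purification).** *Let $2\le m\le2^{n/4}$. Let $Q$ be a random probability distribution on $\Omega\times\{\mathrm{light},\mathrm{heavy}\}$ whose law is $\mathrm{GL}$-invariant. Suppose that two independent draws $(x,e)$ and $(x',e')$ from the same $Q$ satisfy, on average over $Q$:*

- *(a) $\Pr[x=x']\le\kappa\le(m+1)^{-9}$;*
- *(b) $\Pr[x=x'\text{ and the first draw is light}]\le\Lambda/N$, where $\Lambda\ge1$;*
- *(c) $\Pr[\text{the first draw is heavy}\mid e=b]\le h$ for $b=0,1$;*
- *(d) $e$ is not constant, and the correlation coefficient of $e$ and $e'$ is at most $\rho$.*

*Let $F:\Omega^m\to\Omega\cup\{\bot\}$ be an equivariant randomized map that never returns a sum of at most $j$ input vectors, where $j\ge1$. Take independent copies $Q_1,\dots,Q_m$ of $Q$, and apply $F$ to one draw from each. Let $R(x,b)$ be the probability of the output $(x,b)$ given $Q_1,\dots,Q_m$, and put $r_b=\sum_xR(x,b)$. Then*
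$$\mathbb E\sum_{x,b}\Big|R(x,b)-\frac{r_b}N\Big|=O\Big(\sqrt{h^j+\Lambda m^2\kappa+2^{-n/2}}\Big),\tag{4}$$
$$\operatorname{Var}(r_b)\le\rho+O(m\kappa).\tag{5}$$

*Proof.* See the Appendix. ∎

### C. Sample amplification

Given an imitator, set
$$k=n^8,\qquad M=m^2kn,\qquad L=(Mn)^{10},\qquad j=\Big\lceil\frac{\log L}{\log(1/h)}\Big\rceil.\tag{6}$$
We assume that $h$ is bounded away from $1$. Then $j=O(\log n)$, and the size conditions in Definition 3 hold.

**Lemma 4 (Amplification).** *There is an $n^{O(j)}$-time algorithm with the following property, for every $s$ and every $\eta$ in a fixed neighbourhood of $\eta_0$. Given $M$ samples of $D_{s,\eta}$, it outputs $3M$ samples. Their joint law is within total variation distance $O(n^{-4})$ of a mixture of laws $D_{s,\eta'}^{\otimes3M}$ with $|\eta'-\eta|=O(n^{-2})$.*

*Proof.* **The algorithm.** A *list* consists of $n$ samplers, each made by the imitator from $m$ fresh input samples. A *source* consists of $k$ lists. To draw from a source, choose one of its lists uniformly and try its samplers in order until one accepts. Build $m$ sources, which uses all $M$ inputs.

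A *run* draws once from each source, gives these $m$ samples to the imitator, and calls the new sampler once. Perform $K=\lceil8M/\theta\rceil$ runs with the same sources and fresh randomness. Output the first $3M$ accepted samples. The algorithm fails if it exhausts a list or if too few runs accept.

**The sources.** By (I4), a draw exhausts its list with probability at most $(1-\theta)^n$. There are only $Km$ draws, so we may analyse the algorithm as if the lists were infinite. Mark each draw as light or heavy with respect to the sampler that produced it. Let $Q$ be the resulting law of a source. By (I1), the law of each sampler is $\mathrm{GL}$-invariant, and hence so is the law of $Q$.

The samplers in a list are independent and identically distributed, so the averaged law of a draw is $\mathbb ES/\mathbb ES(\Omega)$. By invariance and (I4), this is $\nu_{\eta_1}$ with $\eta_1=\eta+O(n^{-2})$. Property (I5) gives (c).

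Now take two draws from one source. If different samplers produce them, then $x=x'$ with probability $1/N$. Indeed, applying an element of $\mathrm{GL}$ to just one sampler preserves the joint law of all samplers and all acceptance probabilities.

The $\ell$th sampler of a list is reached with probability at most $(1-\theta)^{\ell-1}$, independently of that sampler. Sum over $\ell$, and use (I3) together with $\sum_{x\text{ light}}S(x)^2\le2/N$. This gives (a) and (b) with
$$\kappa=\frac1{\theta L}+\frac1N=O(1/L),\qquad\Lambda=\frac2\theta+1.$$
With probability $1-1/k$ the two draws use different lists and are independent. So (d) holds with $\rho=1/k$.

**The runs.** Let $F$ be the map that runs the imitator and calls its sampler once. By (I1) and (I2), Lemma 3 applies. Given the sources, the runs are independent with law $R$. Since $h^j\le1/L$, equation (4) shows that replacing $R(x,b)$ by $r_b/N$ in all runs changes their joint law by
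$$O(Km/\sqrt L)=O(n^{-4}).$$
After this replacement, the accepted samples are conditionally independent with law $\nu_{\eta'}$, where $\eta'=r_1/(r_0+r_1)$.

On average over the sources, the input of a single run has law exactly $\nu_{\eta_1}^{\otimes m}$. Thus (I4) gives
$$\mathbb E(r_0+r_1)\ge\theta,\qquad\mathbb E[r_1-\eta_1(r_0+r_1)]=O(n^{-2}).$$
By (5), $\operatorname{Var}(r_b)=O(n^{-8})$. Chebyshev's inequality puts both $r_b$ within $n^{-2}$ of their means, except with probability $O(n^{-4})$. In that case $r_0+r_1\ge\theta/2$ and $\eta'=\eta+O(n^{-2})$. The expected number of accepted runs is then at least $4M$, so fewer than $3M$ accept with exponentially small probability. ∎

### D. Recovering the secret

**Lemma 5.** *An imitator with $h$ bounded away from $1$ gives an algorithm for $\mathrm{LPN}_{\eta_0}$ with running time $n^{O(j)}$, where $j$ is as in (6).*

*Proof.* Suppose we hold $M$ samples of $D_{s,\eta}$, and fix a coordinate $\ell$. Amplify them to $3M$ samples, and keep the first $M$ with $x_\ell=0$. For exact samples, there are enough of these except with exponentially small probability. Replace $x_\ell$ in each by a fresh uniform bit, leaving the label unchanged.

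Up to total variation error $O(n^{-4})$, we now hold $M$ independent samples of $D_{\tilde s,\eta'}$. Here $\tilde s$ is $s$ with its $\ell$th coordinate set to zero, and $\eta'$ is a random rate with $|\eta'-\eta|=O(n^{-2})$. The algorithm does not need to know the rate. We may therefore condition on $\eta'$ and repeat, and the errors add.

To find $s_i$, start with fresh samples of $D_{s,\eta_0}$ and perform this step for every $\ell\ne i$. The rate moves by $O(1/n)$ in total, so it stays in the permitted neighbourhood. The final labels are $s_ix_i+e$. Their mean is $\eta_0+O(1/n)$ if $s_i=0$, and $1/2$ if $s_i=1$. The $M$ samples distinguish these cases with exponentially small error.

Finding all coordinates takes fewer than $n^2$ amplifications, with total failure probability $O(n^{-2})$. ∎

*Proof of Theorem 1.* Lemma 2 gives $h=O(n^{-2})$. Since $L$ is polynomial in $n$, equation (6) gives $j=O(1)$. Apply Lemma 5. ∎

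## VI. Hardness at constant accuracy

Let $\mathrm{Par}^t(n,I)$ consist of the products of $t$ members of $\mathrm{Par}(n,I)$. Each block has its own secret and its own rate.

**Theorem 2.** *Fix constants $\epsilon,\delta<1$ and put $t=n^{12}$. If $\mathrm{Par}^t(n,I)$ has an efficient $(\epsilon,\delta)$-GEN-learner, then $\mathrm{LPN}_{\eta_0}$ can be solved in time $n^{O(\log n)}$. The same conclusion follows from an efficient $(\epsilon,\delta)$-GEN-learner for $\mathrm{LQC}(n,2,\mathrm U(4))$, or for layered probabilistic automata of width two.*

Lemma 3 already tolerates a constant fraction of heavy samples. The new difficulty is that such a weak learner can shift the noise rate by a constant. We prevent this by hiding the real data among decoys whose secrets we know, in the manner of cut-and-choose protocols.

### A. Proof of Theorem 2

Placing the circuits of Lemma 1 side by side preserves depth two, and concatenating the automata preserves width two. So it suffices to prove the first statement. By Lemma 5, it is enough to construct an imitator with constant $h<1$. We treat uniform real numbers as exact, since polynomially many bits of precision change the outcome of the whole reduction with negligible probability.

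**Training.** Choose a block $a^*\in[t]$ uniformly. Choose $p\in[0,n^{-2}]$ uniformly and flip each input label independently with probability $p$. If the input rate is $\eta$, the new rate $\eta_{a^*}$ is uniform on
$$W=[\eta,\ \eta+(1-2\eta)n^{-2}]\subset I.$$
Symmetrize these samples by (1) and place them in block $a^*$. For every other block $a$, choose a uniform secret and a uniform rate $\eta_a\in I$, and generate samples with $x\ne0$.

Run the learner, and store $L$ pilot outputs of its generator. Call block $a$ of an output *admissible* if its vector $x_a$ is nonzero, is not a pilot vector of block $a$, and is not a sum of at most $j$ training vectors of block $a$.

**Sampling.** Draw an output of the generator. Let $e_a$ be the noise bit of block $a$ with respect to that block's secret. We know $e_a$ and $\eta_a$ for all $a\ne a^*$, so we can compute
$$T^*=\max_{W'}\ \Big|\sum_{\substack{a\ne a^*\text{ admissible}\\ \eta_a\in W'}}(e_a-\eta_a)\Big|,$$
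where $W'$ ranges over subintervals of $I$. Only $O(t^2)$ different sums occur. Choose $\tau\in[t^{2/3},2t^{2/3}]$ uniformly. If $T^*\le\tau$ and block $a^*$ is admissible, return that block, transformed back by (1). Otherwise reject.

Properties (I1) and (I2) hold by construction, and (I3) follows as in (3).

**The real block is hidden.** Let $\mathcal D$ comprise the secrets, rates and training data of all blocks as presented to the learner, together with the generator, the pilots, the output and $\tau$. Given the rates, the law of the rest of $\mathcal D$ does not depend on $a^*$. The joint density of $a^*$ and the rates is a constant times $\mathbf 1[\eta_{a^*}\in W]$. Hence, given $\mathcal D$, the index $a^*$ is uniform on
$$\mathcal W=\{a:\eta_a\in W\}.$$
By a Chernoff bound, $|\mathcal W|\ge ctn^{-2}$ for a constant $c>0$, except with exponentially small probability.

Define $T$ like $T^*$, but without excluding $a^*$. Then $T$ is determined by $\mathcal D$, and $|T-T^*|\le1$. The events $T\le\tau$ and $T^*\le\tau$ therefore differ with probability at most $t^{-2/3}$.

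**The noise rate.** Average over $a^*\in\mathcal W$, and take $W'=W$ in the definition of $T$. This gives
$$\big|\mathbb E[\mathbf 1_{\rm accept}\,(e_{a^*}-\eta_{a^*})]\big|\le\frac{2t^{2/3}}{ctn^{-2}}+O(t^{-2/3})=O(n^{-2}).$$
Since $|\eta_{a^*}-\eta|\le n^{-2}$, the second part of (I4) follows.

**The light mass.** Put $\beta=(1-\epsilon)(1-\delta)$ and $\eta_-=\min I$. Given the secrets, rates, training data, generator and pilots, couple the output optimally with an ideal sample from the true product distribution. They agree with probability at least $\beta-o(1)$. The coupling does not involve $a^*$, so we may add the ideal sample to $\mathcal D$.

Let $G_a$ be the generator's marginal on the vector of block $a$. At least half of all vectors satisfy $G_a(x)\le2/N$. The blocks of the ideal sample are independent, so with probability $1-o(1)$ it has the following three properties.

- All blocks are admissible, because each block excludes at most $2\cdot2^{n/4}$ vectors.
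- It satisfies $T\le t^{2/3}$, by Hoeffding's inequality and a union bound.
- For each $b$, at least a fraction $\eta_-/4$ of the blocks in $\mathcal W$ have $e_a=b$ and $G_a(x_a)\le2/N$.

Since $S(x)\le G_{a^*}(Ax)$, a returned block with $G_{a^*}(x_{a^*})\le2/N$ is light. Averaging over $a^*\in\mathcal W$ gives
$$\mathbb E\,S(e=b,\ x\text{ light})\ge\frac{\beta\eta_-}4-o(1)\ge\frac{\beta\eta_-}5=:\theta.$$
This proves the first part of (I4). Since $\mathbb E\,S(e=b)\le1$, it also proves (I5) with $h=1-\theta$. Thus $j=O(\log n)$, and Lemma 5 completes the proof. ∎

## VII. Discussion and open questions

If LPN is hard for quantum algorithms, no efficient training procedure, classical or quantum, can imitate every depth-two Born machine to inverse-polynomial accuracy. A deeper circuit or an entirely different generative model does not help. The hard targets are easy to simulate classically and have only one non-Clifford gate. Guarantees for Born machines must therefore use more about the target than its locality and depth.

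Several questions remain.

**A single known noise rate.** Our reduction needs a learner that works on an interval of rates, because the rate drifts between rounds. It does not cover noisy parities at one fixed rate. In particular, it does not settle generator learning for Clifford circuits with exactly one $T$ gate.

**Constant accuracy from polynomial hardness.** The only super-polynomial step in Theorem 2 is the search for sums of $O(\log n)$ training vectors. Can it be avoided?

**Other symmetric families.** The proof uses a large symmetry group and a conditioning step that makes the problem smaller. It would be interesting to find versions for learning with errors, and for continuous families such as Gaussian mixtures, where the group is not transitive on pairs.

## Appendix: Proof of Lemma 3

Put $J=\lfloor n/(4\log_2(m+1))\rfloor$. A *run* consists of one draw $(x_i,e_i)$ from each $Q_i$, followed by an application of $F$. Unless we condition on the $Q_i$, all probabilities include their randomness. The draws of one run are then independent. By invariance, each $x_i$ is uniform on $V$ and independent of the pair formed by its noise bit and its mark.

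**Step 1: removing bad runs.** Call a run *bad* if its output vector is a sum of at most $J$ input vectors, all of them heavy. Otherwise call it *good*.

The probability that some nonempty set of at most $2J$ input vectors sums to zero is at most $(m+1)^{2J}/N=O(2^{-n/2})$. Outside this event, an output has at most one representation as a sum of at most $J$ inputs. That representation is determined by the unmarked inputs and the output, and it has more than $j$ terms.

The map $F$ does not see the marks. Given the unmarked inputs and the output, the marks are therefore independent, and by (c) each is heavy with probability at most $h$. Hence
$$\Pr[\text{bad}]\le h^j+O(2^{-n/2}).\tag{7}$$
Let $\tilde R(x,b)$ be the probability, given $Q_1,\dots,Q_m$, that a run is good and outputs $(x,b)$. Put $\tilde r_b=\sum_x\tilde R(x,b)$.

**Step 2: two runs.** Perform two conditionally independent runs with the same $Q_1,\dots,Q_m$. Write $\mathbf e,\mathbf e'$ for their vectors of input noise bits, and put
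$$B=\{i:x_i=x_i'\}.$$
The pairs of draws are independent across $i$, and $\Pr[B\ne\emptyset]\le m\kappa$. Note also that $\kappa\ge1/N$, since $\kappa$ bounds a collision probability on $V$.

Condition on $B,\mathbf e,\mathbf e'$. By invariance, $x_i=x_i'$ is uniform for $i\in B$. For $i\notin B$, the pair $(x_i,x_i')$ is uniform among pairs of distinct vectors. Define the *reference experiment* by making these latter pairs uniform on $V\times V$. The true conditional law is within total variation distance $m/N$ of the reference law. Its density with respect to that law is at most
$$\lambda=\Big(\frac N{N-1}\Big)^m=1+O(m/N).$$

Let $p_b(\mathbf e)$ be the probability that $F$ accepts with noise bit $b$, when its input noise bits are $\mathbf e$ and its input vectors are independent and uniform. Put
$$c_b=\mathbb E[p_b(\mathbf e)p_b(\mathbf e')].$$
For $B=\emptyset$, the two runs of the reference experiment are independent. Therefore
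$$\mathbb E\,r_b=\mathbb E\,p_b(\mathbf e),\qquad\mathbb E\,r_b^2=c_b+O(m\kappa).\tag{8}$$

The pairs $(e_i,e_i')$ are independent and identically distributed. Their correlation $\rho_0$ lies in $[0,\rho]$, because their covariance is $\operatorname{Var}Q(e=1)$. Expand $p_b$ in the orthonormal basis of products of the standardized bits $e_i$. Then
$$c_b-(\mathbb E\,p_b)^2=\sum_{\emptyset\ne U\subseteq[m]}\rho_0^{|U|}\,\hat p_b(U)^2\le\rho.$$
Together with (8), this proves (5).

**Step 3: collisions.** Let $\mathcal E_b$ be the event that both runs are good and return the same sample, with noise bit $b$. Then
$$\Pr[\mathcal E_b]=\mathbb E\sum_x\tilde R(x,b)^2.$$
We split this event into four cases.

1. *$B=\emptyset$.* In the reference experiment the outputs are independent. By equivariance, each output vector is uniform on $V$ given its noise bit. This case contributes at most $\lambda c_b/N$.

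2. *$1\le|B|\le J$, and the common vector lies outside the span of $(x_i)_{i\in B}$.* Condition also on these $x_i$. In the reference experiment the outputs are again independent. Their laws are invariant under the pointwise stabilizer of the span, so each vector outside it has probability at most $1/(2^n-2^J)$. This case contributes at most $\lambda m\kappa/(2^n-2^J)\le4m\kappa/N$.

3. *$1\le|B|\le J$, and the common vector lies in that span.* The first run is good, so some position of $B$ is light in that run. The output is neither zero nor an input vector, so $|B|\ge2$. By (a), (b) and independence of positions, this case contributes at most $(m\Lambda/N)(m\kappa)$.

4. *$|B|>J$.* This has probability at most $(m\kappa)^{J+1}\le(m+1)^{-8(J+1)}\le2^{-2n}$.

Adding these bounds and using (8),
$$N\,\mathbb E\sum_x\tilde R(x,b)^2\le\mathbb E\,r_b^2+O(\Lambda m^2\kappa).\tag{9}$$

**Step 4: total variation.** By the Cauchy–Schwarz inequality,
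$$\Big(\sum_x\Big|\tilde R(x,b)-\frac{r_b}N\Big|\Big)^2\le N\sum_x\tilde R(x,b)^2-r_b^2+2r_b(r_b-\tilde r_b).$$
By (9), the expectation of the right side is at most $O(\Lambda m^2\kappa)+2\Pr[\text{bad}]$. Also,
$$\mathbb E\sum_{x,b}\big(R(x,b)-\tilde R(x,b)\big)=\Pr[\text{bad}].$$
Jensen's inequality, the triangle inequality and (7) now give (4). ∎
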